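# Optimal Distance Dependence of Discrete-Time Stochastic Interpolants

Claude

*Autonomous unpublished manuscript*

## Abstract

Known convergence bounds for discrete-time stochastic interpolants grow polynomially with the distance $R$ between the source and the target. Diffusion models need only powers of $\log R$. We ask whether a better sampler can close this gap, and we show that none can. For the linear interpolant with independent endpoints, in dimension $O(\log R)$, every sampler needs $R/\log^3R$ sequential rounds of drift evaluations in the worst case. This holds even with inverse-polynomial estimation error and polynomially many evaluations per round. We also give a sampler that matches the bound up to logarithms in this dimension. Its cost is governed by how far the coupling is from being monotone, and is polylogarithmic in $R$ for the optimal transport coupling. The choice of coupling can therefore change the complexity of sampling exponentially.

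## 1 Introduction

Stochastic interpolants (Albergo & Vanden-Eijnden, 2023; Albergo et al., 2023) turn samples of one distribution into samples of another by following a learned drift. The source need not be Gaussian, so the framework applies to data-to-data tasks. The cost of generation is the number of times the drift is evaluated.

Liu et al. (2025a) bounded this cost and identified the distance between the source and the target as a factor in it. If paired endpoints are at most $R$ apart, their Euler–Maruyama sampler reaches KL error $\varepsilon^2$ in $\tilde O((dR^2+d^2)/\varepsilon^2)$ steps. This is an upper bound for one solver. A sampler could instead use a high-order scheme, evaluate in parallel, or skip ahead in time without solving any differential equation. We are led to the following question:

> **Must every sampler pay for the distance between the source and the target, and if so, how much?**

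There are two reasons to expect that it need not. With a Gaussian source the cost is polylogarithmic in $R$ (Chen et al., 2023), so no lower bound for diffusion models can give a power of $R$ in low dimension. Also, the usual interpolant moves mass along straight lines. At a point where only one line passes, a single evaluation reveals the endpoint, and the sampler can jump there.

Nevertheless, a mixture of straight lines can force a long sequential computation. We construct an interpolant whose marginals repeatedly focus onto a sparse random set and then blur again. Each time the set reappears, it has been translated by a secret vector. To a sampler, the successive copies look independent, and it must pass through them in order.

**Our contributions.**

(i) We prove that every sampler needs $R/\log^3R$ rounds in the worst case once $d\ge C\log R$ (Theorem 4.3). The result holds for linear interpolation, the Brownian-bridge latent scale and independent endpoints. To our knowledge, no lower bound for general samplers exceeding $\mathrm{poly}(d,\log R)$ was known in this setting.

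(ii) We give a sampler that uses $\tilde O(d(\kappa+\sqrt d))$ evaluations, where $\kappa\le R$ measures the failure of the coupling to be monotone (Proposition 5.1). Hence the optimal exponent of the distance is exactly one.

(iii) Since $\kappa=0$ for the optimal transport coupling, we obtain an exponential separation between independent and optimal couplings (Corollary 5.2).

## 2 Related Works

**Stochastic Interpolants.** The closest work is Liu et al. (2025a), whose setting we adopt. Later analyses treat ODE solvers (Liu et al., 2025b), the dependence on dimension and coupling (Gentiloni Silveri et al., 2026; Guan et al., 2026), and weaker displacement moments (Han, 2026). Without latent noise, Zhou et al. (2026) obtain a step count proportional to the total variance of the source. All these works study particular discretizations. Pooladian et al. (2023) and Tong et al. (2024) proposed optimal transport couplings as a way to reduce the number of steps.

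**Query Complexity of Diffusion Models.** Xun & Price (2026) prove that diffusion sampling needs $\tilde\Omega(\sqrt d)$ evaluations of an $L^2$-accurate score. In terms of the Euclidean radius, this is $\tilde\Omega(R)$ when $d$ is of order $R^2$; our dimension is logarithmic in $R$. Kou & Wang (2026) bound the number of parallel rounds. Further lower bounds in dimension and accuracy appear in arXiv:2612.27482 and arXiv:2612.31494. High-accuracy diffusion samplers are given by Chen et al. (2026) and Gatmiry et al. (2026).

**Techniques We Build On.** From Xun & Price (2026) we take random codebooks, truncation of likelihood weights, and estimators that are uninformative off the typical set. Releasing information one stage per round goes back to Nemirovski (1994). Our hidden-shift lemma adapts the analysis of the cipher of Even & Mansour (1997), using the method of Patarin (2008). Refocusing under free transport is familiar from plasma echoes (Gould et al., 1967). The upper bound combines collocation (Lee et al., 2018; Gatmiry et al., 2026), interpolation along random lines (Beaver & Feigenbaum, 1990), and an approximate form of the Lipschitz parametrization of monotone sets (Minty, 1962).

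## 3 Preliminaries: Stochastic Interpolants

Let $\nu$ be a coupling of distributions $\rho_0,\rho_1$ on $\mathbb R^d$. Draw $(x_0,x_1)\sim\nu$ and, independently, $z\sim\mathcal N(0,I_d)$. We study
$$x_t=(1-t)x_0+tx_1+\gamma(t)z,\qquad \gamma^2(t)=2t(1-t),$$
and write $\rho(t)$ for the law of $x_t$. The scale $\gamma^2=at(1-t)$ reduces to this one by rescaling space.

The drifts of the framework are functions of the denoiser
$$m(t,x)=(m_0,m_1)=\mathbb E[(x_0,x_1)\mid x_t=x].$$
The velocity, the score, the ODE drift and the SDE drift are, respectively,
$$v=m_1-m_0,\qquad s=\frac{(1-t)m_0+tm_1-x}{\gamma^2},\qquad b=v-(1-2t)s,\qquad b_F=b+\epsilon s.\tag{1}$$

**Previous Theoretical Results.** Suppose $\|x_1-x_0\|$ is bounded. On compact subintervals of $(0,1)$, the field $b$ is smooth and $\rho$-integrable, and $\partial_t\rho+\nabla\cdot(\rho b)=0$ (Albergo et al., 2023). Consequently, the flow of $\dot X=b(t,X)$ exists from $\rho(t)$-almost every point and maps $\rho(t)$ to $\rho(t')$ (Ambrosio et al., 2008, Proposition 8.1.8).

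## 4 Main Results

We work under two assumptions.

**Assumption 4.1.** The coupling satisfies $\|x_1-x_0\|\le R$ almost surely.

**Assumption 4.2.** The estimator $\hat m$ is a fixed measurable function such that
$$\mathbb E\|\hat m(t,x_t)-m(t,x_t)\|^2\le\alpha^2\qquad\text{for every }t\in(0,1).$$

By (1), one evaluation of $\hat m$ supplies estimates of all four fields. For $\epsilon=1$ we have $b_F=(m_1-x)/(1-t)$. The estimation assumption of Liu et al. (2025a) then holds on every grid ending at $t_N$, with $\varepsilon_{b_F}=\alpha/(1-t_N)$.

An *$(N,Q)$-sampler* is a randomized algorithm that receives $Q$ independent samples of $\rho_0$, evaluates $\hat m$ at up to $Q$ points $(t,x)$, and outputs a point of $\mathbb R^d$. The evaluations are made in $N$ rounds, and each round may depend on all earlier answers. Times may be visited in any order, and computation is unrestricted.

**Theorem 4.3.** *For every $A\ge1$ there are constants $C_A,R_A$ with the following property. Let $R\ge R_A$, $d\ge C_A\log R$ and $t_*\in[\frac12,1]$. Consider any $(N,Q)$-sampler with*
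$$N\le\frac{R}{\log^3R},\qquad Q\le R^A.$$
*There exist $\rho_0,\rho_1$ supported in the centered ball of radius $R/2$, and an estimator satisfying Assumption 4.2 for $\nu=\rho_0\otimes\rho_1$ with $\alpha=R^{-A}$, such that the output law $\hat\rho$ obeys*
$$\mathrm{TV}(\rho(t_*),\hat\rho)\ge1-R^{-A}.$$

A sampler that makes $N$ evaluations uses at most $N$ rounds, so the theorem covers every solver order and every schedule. Polynomial parallelism does not help. Neither does early stopping, since even $\rho(\frac12)$ is out of reach. The targets in the proof are product distributions, so the difficulty comes from the path leading to them.

**Proof Sketch of Theorem 4.3.** The argument has three steps. The full proof is in Appendices A and B.

**Step One: Bringing a Codebook In and Out of Focus.** After rescaling, the interpolant is $a+\tau u$ plus small noise. Here $\tau=Tt/(1-t)$ and $T\approx R/\log^3R$. Modulo one, the source $a$ is a noisy word from a random codebook $S$. The target $u$ lies on the lattice $w+\mathbb Z^n$, where $w$ is secret. At an integer time $\tau=j$, the marginal modulo one displays the codebook $S+jw$. We run a constant number of copies at different speeds, so that some copy is in focus at every time.

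**Step Two: Hiding the Shift.** We give both endpoints band-limited envelopes. For $t\le\frac12$, the density and the denoiser then depend on $(S,w)$ only through the current translate $S+jw$. To polynomial accuracy, an evaluation depends on only a small part of this translate. The sampler is therefore unlikely to see the same word in two translates, and it cannot distinguish them from independent codebooks.

**Step Three: Limiting the Progress per Round.** The estimator returns zero unless the query is correlated with a word of the codebook in focus. This has negligible effect on its $L^2$ error. A word of an unseen independent codebook cannot be guessed, so each round advances $\tau$ by at most one. Reaching $t=\frac12$ requires $\tau=T$.

## 5 Sampler and Coupling Design for Faster Convergence

In the hard instances, lines with very different velocities keep crossing. We now show that this is the only source of a polynomial dependence on distance. Say that $\nu$ has *crossing scale at most $\kappa$* if
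$$\langle x_0-x_0',\,x_1-x_1'\rangle\ge-\kappa^2\qquad\text{for all }(x_0,x_1),(x_0',x_1')\in\operatorname{supp}\nu.\tag{2}$$
Equivalently, exchanging the targets of two pairs lowers their total squared cost by at most $2\kappa^2$. Under Assumption 4.1, condition (2) holds with $\kappa=R$, because $\langle y,y'\rangle\ge-\|y-y'\|^2/4$. An optimal coupling for the quadratic cost has monotone support, so it satisfies (2) with $\kappa=0$.

**Proposition 5.1.** *There is an absolute constant $C$ with the following property. Let $R\ge1$, $\kappa\in[0,R]$ and $\varepsilon,\delta\in(0,\frac12]$, and set $P=dR/(\varepsilon\delta)$. There is a sampler that uses one sample of $\rho_0$ and*
$$O\big(d(\kappa+\sqrt d)\log^8P\big)$$
*evaluations, and achieves $\mathrm{TV}(\rho(1-\delta),\hat\rho)\le\varepsilon$ whenever (2) and Assumptions 4.1 and 4.2 hold with $\alpha\le P^{-C}$.*

The sampler keeps the schedule $h_k\propto\gamma^2(t_k)$ of Liu et al. (2025a). In each step it passes to a frame moving with the current drift and solves the ODE there to high order.

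**Corollary 5.2.** *Fix a sufficiently large constant $A$. Let $d=\lceil C_A\log R\rceil$, $\alpha=R^{-A}$ and $\varepsilon=\delta=1/R$, and allow $R^A$ source samples. Consider the optimal number of evaluations needed to sample $\rho(1-\delta)$ to TV error $\varepsilon$, in the worst case over estimators and over $\rho_0,\rho_1$ supported in the ball of radius $R/2$. As $R\to\infty$, this number is*

- *$\tilde\Theta(R)$ under the independent coupling;*
- *$O(\log^{10}R)$ under an optimal transport coupling.*

**Comparison to the Euler–Maruyama Bound.** For arbitrary couplings, Proposition 5.1 replaces $(dR^2+d^2)/\varepsilon^2$ by $dR+d^{3/2}$, up to logarithms. In exchange, it requires bounded displacement and a more accurate estimator. Theorem 4.3 rules out any bound $R^{1-c}\,\mathrm{poly}(d)$ with $c>0$, at every fixed polynomial accuracy. We do not claim that our dependence on $d$ is optimal.

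## 6 Conclusion and Future Directions

We have shown that the worst-case cost of sampling a linear stochastic interpolant is linear in the distance, up to logarithmic and dimension factors. Changing the sampler cannot remove this cost, while changing the coupling can.

Three cases remain open. Our lower bound needs $d\ge C\log R$, so it does not cover fixed dimension. It uses the freedom of an $L^2$-accurate estimator off the typical set, so it does not cover uniformly accurate estimators. It also presents the source through samples rather than through an explicit density.

# Appendices

- **Appendix A** constructs the hard instances and describes their marginals.
- **Appendix B** constructs the estimator and proves Theorem 4.3.
- **Appendix C** proves the results of Section 5. It is independent of the construction and uses its own local symbols.

**Notations.** The letters $c,C$ denote positive absolute constants. We write $e(\xi)=\exp(2\pi\mathrm i\xi)$ and $\hat g(\xi)=\int g(x)e(\xi x)\,dx$. For a vector-valued function $F$, we write $\|F\|_{L^1}=\int\|F(x)\|\,dx$.

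## A The Hard Instances

### A.1 Construction

**The envelope.** Following Ingham (1934), let $g$ be the probability density proportional to $\prod_{k\ge1}\operatorname{sinc}^2(x/(8k^2))$, where $\operatorname{sinc}y=\sin y/y$. Each factor with $k\le\sqrt{|x|}/4$ is at most $\frac14$. The $k$-th factor has spectrum in $|\xi|\le1/(8\pi k^2)$, and these widths sum to $\pi/48$. Hence
$$g(x)\le Ce^{-c\sqrt{|x|}},\qquad \hat g(\xi)=0\ \text{ for }|\xi|\ge\tfrac18.$$
In particular, $g$ is a Schwartz function. Since $\hat g$ is real and continuous with $\hat g(0)=1$, we can fix an integer constant $B$ such that $\hat g\ge\frac12$ on $[-1/B,1/B]$.

**Parameters.** Set
$$T=\lceil R/\log^3R\rceil+1,\quad W=BT,\quad L=8B,\quad n=\lceil C'\log R\rceil,\quad M=e^{n/1024}.$$
We take $C'$ large in terms of $A$, and then $R$ large. A quantity is *negligible* if these choices can make it smaller than any prescribed power of $1/R$. For example, $R^{O(A)}M^{-c}$ is negligible.

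Let $q>B^3T$ be prime, let $G=(q^{-1}\mathbb Z/\mathbb Z)^n$, and let $\lambda=M/|G|$. We use $B$ blocks of $n$ coordinates, which fit if $C_A=B(C'+1)$. In all remaining coordinates, both endpoints and the estimator are zero. A superscript $\ell$ denotes block $\ell$.

**The random instance.** For each $\ell\le B$, independently draw a uniform $w_\ell\in G$ and a set $S_\ell\subseteq G$ that contains each point independently with probability $\lambda$. Put
$$S_{\ell,j}=S_\ell+jw_\ell,\qquad0\le j<q.$$

**The endpoints.** Suppose all $S_\ell$ are nonempty. Independently for each block, draw $\theta$ uniformly from $S_\ell$. Given $\theta$, draw $a,u\in\mathbb R^n$ with all coordinates independent:

- $a_i$ has density $W^{-1}g(a_i/W)\,\big(1+\cos2\pi(a_i-\theta_i)\big)$;
- $u_i$ takes each value in $w_{\ell,i}+\mathbb Z$ with probability $g(u_i)$.

Direct integration and Poisson summation give
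$$\mathbb Ee(\xi a_i)=\sum_{k=-1}^{1}2^{-|k|}e(k\theta_i)\,\hat g(W(\xi-k)),\qquad \mathbb Ee(\xi u_i)=\sum_{k'\in\mathbb Z}e(k'w_{\ell,i})\,\hat g(\xi-k').\tag{3}$$
Taking $\xi=0$ confirms that both laws have mass one. The *untruncated model* is
$$x_0^\ell=La,\qquad x_1^\ell=LT\ell\,u.$$

We obtain $\rho_0,\rho_1$ by conditioning every coordinate to have absolute value at most $R/(2\sqrt{Bn})$. Both laws then lie in the ball of radius $R/2$. The endpoints remain independent, and so do the blocks. Since $R/(LW\sqrt n)$ has order $\log^{5/2}R$, the discarded probability is $\exp(-\Omega(\log^{5/4}R))$, uniformly over instances. It is therefore negligible.

For $t<1$ we have
$$\frac{x_t^\ell}{L(1-t)}=Y:=a+\ell\tau u+\sigma z,\qquad \tau=\frac{Tt}{1-t},\qquad\sigma^2=\frac{2\tau}{TL^2}.\tag{4}$$
Let $j_\ell(t)$ be the integer nearest to $\ell\tau$, with ties rounded down. At $t=1$, set $\tau=\infty$.

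### A.2 Useful Lemmas

The first lemma shows that, up to time $\frac12$, the shift is visible only through the current translate. In the untruncated model, condition on $\theta$ and $w_\ell$. Let $F_t^\ell$ be the continuous density of the vector measure
$$E\mapsto\mathbb E\big[(1,\,x_0^\ell/R,\,x_1^\ell/R)\,\mathbf 1\{x_t^\ell\in E\}\big].$$

**Lemma A.1.** *For $0\le t\le\frac12$, the function $F_t^\ell$ depends on $(\theta,w_\ell)$ only through $\phi=\theta+j_\ell(t)w_\ell$. Moreover, for fixed $(\theta,w_\ell)$ and $t,t'\in[0,\frac12]$,*
$$\|F_t^\ell\|_{L^1}\le2,\qquad\|F_t^\ell-F_{t'}^\ell\|_{L^1}\le2R^2|t-t'|^{1/2}.$$

*Proof.* By independence, it suffices to prove the first claim for one coordinate. By (3) and (4),
$$\mathbb Ee(\xi Y+\zeta_0a+\zeta_1u)=e^{-2\pi^2\sigma^2\xi^2}\sum_{k,k'}2^{-|k|}e(k\theta+k'w)\,\hat g\big(W(\xi+\zeta_0-k)\big)\,\hat g(\ell\tau\xi+\zeta_1-k').$$
Since $\ell\tau\le W$, a nonzero term must satisfy
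$$|k\ell\tau-k'|\le\ell\tau|\xi-k|+|\ell\tau\xi-k'|\le\tfrac14+W|\zeta_0|+|\zeta_1|.$$
For small $\zeta_0,\zeta_1$ the right side is below $\frac12$. As $k\in\{0,\pm1\}$, this forces $k'=kj_\ell(t)$, and the phase is $e(k\phi)$. The value and first derivatives at $\zeta_0=\zeta_1=0$ determine the Fourier transform of $F_t^\ell$. This proves the first claim.

Next, $\|F_t^\ell\|_{L^1}\le1+CLW\sqrt n/R\le2$.

For the last claim, let $f=\prod_if_i$ be the density of $x_0^\ell$ given $\theta$, and put $\Phi(y)=f(y)(1,y/R,x_1^\ell/R)$. Then
$$F_t^\ell(x)=(1-t)^{-n}\,\mathbb E\,\Phi\Big(\frac{x-tx_1^\ell-\gamma z}{1-t}\Big).$$
Differentiating and changing variables gives
$$\|\partial_tF_t^\ell\|_{L^1}\le2\,\mathbb E\int\big(n\|\Phi\|+\|\nabla\Phi\|\,\|y-x_1^\ell-\dot\gamma z\|\big)\,dy.$$
Because $g$ is Schwartz and $LW\le R$, we have $\int(f_i+|f_i'|)(1+|y|/R)^2dy\le C$. Also $|\dot\gamma|\le t^{-1/2}$. The last display is thus at most $n^CRt^{-1/2}\le R^2t^{-1/2}$. Integrating in $t$ completes the proof. ∎

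From now on we write $F_t^\ell(x,\phi)$. This function does not depend on the instance.

Next we define a test that true samples pass. For $y\in\mathbb R^n$, let
$$\operatorname{Cap}(y)=\Big\{\phi\in G:\ \frac1n\sum_{i=1}^n\cos2\pi(y_i-\phi_i)\ge\frac1{16}\Big\}.$$
For uniform $\phi$, the summands are independent and centered. Hoeffding's inequality gives
$$|\operatorname{Cap}(y)|\le e^{-n/512}|G|=M^{-2}|G|.\tag{5}$$
Define the set $\mathcal T_t\subseteq\mathbb R^d$ in two cases.

- **Codebook test ($\tau\le B^2T$).** By Dirichlet's approximation theorem, some $\ell\le B$ satisfies $|\ell\tau-j_\ell(t)|\le1/B$. Take the least such $\ell$. A point $x$ belongs to $\mathcal T_t$ if $\operatorname{Cap}\big(x^\ell/(L(1-t))\big)$ meets $S_{\ell,j_\ell(t)}$.
- **Shift test ($\tau>B^2T$).** A point $x$ belongs to $\mathcal T_t$ if $w_1\in\operatorname{Cap}\big(x^1/(LTt)\big)$.

**Lemma A.2.** *For every instance with nonempty codebooks and every $t\in(0,1]$, we have $\mathbb P(x_t\notin\mathcal T_t)\le2M^{-2}$.*

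*Proof.* Work first in the untruncated model, conditionally on $\theta$. For the codebook test, write $j=j_\ell(t)$ and note that $\sigma^2\le\frac1{32}$. By (3),
$$\mathbb Ee(Y_i-\theta_i-jw_{\ell,i})=\tfrac12\,\hat g(\ell\tau-j)\,e^{-2\pi^2\sigma^2}\ge\tfrac18.$$
For the shift test, the tested vector is $Y'=u+(a+\sigma z)/\tau$, which equals $u$ at $t=1$. Since $W/\tau<1/B$ and $\sigma^2/\tau^2\le\frac1{32}$,
$$\mathbb Ee(Y_i'-w_{1,i})=\hat g(W/\tau)\,e^{-2\pi^2\sigma^2/\tau^2}\ge\tfrac14.$$
By Hoeffding's inequality, the cap contains $\theta+jw_\ell$ in the first case and $w_1$ in the second, except with probability $M^{-2}$. Truncation at most doubles this probability. ∎

## B Omitted Proofs in Section 4

### B.1 The Estimator

By Lemma A.1, the untruncated denoiser of block $\ell$ is determined by the sum of $F_t^\ell(x,\phi)$ over $\phi\in S_{\ell,j_\ell(t)}$. We keep the large terms of this sum and replace the rest by their expectation. For $t\le\frac12$, define
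$$\bar F(x)=\frac1{|G|}\sum_{\phi\in G}\|F_t^\ell(x,\phi)\|,\qquad \mathcal H(x)=\{\phi:\|F_t^\ell(x,\phi)\|>M^{3/4}\bar F(x)\},$$
$$\tilde F_t^\ell(x)=\frac1M\sum_{\phi\in\mathcal H(x)\cap S_{\ell,j_\ell(t)}}F_t^\ell(x,\phi)+\frac1{|G|}\sum_{\phi\notin\mathcal H(x)}F_t^\ell(x,\phi).$$
The set $\mathcal H(x)$ does not depend on the instance. By Markov's inequality, $|\mathcal H(x)|\le M^{-3/4}|G|$.

The estimator $\hat m(t,x)$ is defined as follows.

1. If $x\notin\mathcal T_t$, return $0$.
2. If $x\in\mathcal T_t$ and $t>\frac12$, return $m(t,x)$.
3. If $x\in\mathcal T_t$ and $t\le\frac12$, round $t$ down to a multiple $t'$ of $R^{-4A-10}$. In each block write $\tilde F_{t'}^\ell(x^\ell)=(\tilde\rho,\tilde J)\in\mathbb R_{\ge0}\times\mathbb R^{2n}$. Return $R\tilde\mu$, where $\tilde\mu$ is the projection of $\tilde J/\tilde\rho$ onto the unit ball, and $\tilde\mu=0$ if $\tilde\rho=0$.

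Call an instance *good* if $|S_\ell|\ge M/2$ for every $\ell$ and $\hat m$ satisfies Assumption 4.2 with $\alpha=R^{-A}$.

**Lemma B.1.** *An instance is good with probability at least $\frac12$.*

*Proof.* Fix a block $\ell$ and a grid time $t'$, and abbreviate $S=S_{\ell,j_\ell(t')}$ and $F=F_{t'}^\ell$. Consider
$$\mathcal D(x):=\frac1M\sum_{\phi\in S}F(x,\phi)-\tilde F_{t'}^\ell(x)=\frac1M\sum_{\phi\notin\mathcal H(x)}(\mathbf 1_{\phi\in S}-\lambda)F(x,\phi).$$
The terms on the right are independent and centered, so
$$\mathbb E\|\mathcal D(x)\|^2\le\frac\lambda{M^2}\cdot M^{3/4}\bar F(x)\cdot|G|\bar F(x)=M^{-1/4}\bar F(x)^2.$$
Hence $\mathbb E\|\mathcal D\|_{L^1}\le2M^{-1/8}$. There are at most $BR^{4A+10}$ pairs $(\ell,t')$. By the inequalities of Markov and Chebyshev, outside an event of negligible probability,
$$\|\mathcal D\|_{L^1}\le M^{-1/16}\ \text{ for all }(\ell,t'),\qquad\big||S_\ell|/M-1\big|\le M^{-1/4}\ \text{ for all }\ell.$$

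Fix such an instance and any $t\le\frac12$. In the truncated model, let $\rho$ be the density of $x_t^\ell$ and let $\mu=m^\ell/R$. Since the blocks are independent, $\mu$ depends only on $x^\ell$. Also $\|\mu\|\le1$.

We pass from $(\rho,\rho\mu)$ to $(\tilde\rho,\tilde J)$ in four moves and bound the $L^1$ cost of each.

- Removing the truncation costs at most $C$ times the square root of the discarded probability, by Cauchy–Schwarz.
- Replacing $t$ by $t'$ costs at most $2R^{-2A-3}$, by Lemma A.1.
- Replacing the normalization $1/|S_\ell|$ by $1/M$ costs at most $2M^{-1/4}$.
- Subtracting $\mathcal D$ costs at most $M^{-1/16}$.

The total is at most $3R^{-2A-3}$. Since projection is nonexpansive,
$$\rho\|\tilde\mu-\mu\|\le\|\tilde J-\tilde\rho\mu\|+2|\rho-\tilde\rho|\le\|\tilde J-\rho\mu\|+3|\rho-\tilde\rho|.$$
Together with $\|\tilde\mu-\mu\|\le2$, this gives $\int\rho\|\tilde\mu-\mu\|^2\le24R^{-2A-3}$. Summing over blocks and using Lemma A.2, we obtain
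$$\mathbb E\|\hat m(t,x_t)-m(t,x_t)\|^2\le24BR^{-2A-1}+2R^2M^{-2}\le R^{-2A}.$$
For $t>\frac12$, only the second term is present. ∎

### B.2 Hiding the Shift

A *membership query* asks whether $\phi\in S_{\ell,j}$. We compare two experiments. In the *real* one, $S_{\ell,j}=S_\ell+jw_\ell$ as above. In the *ideal* one, all the sets $S_{\ell,j}$ are independent Bernoulli$(\lambda)$ subsets of $G$, and they are independent of $w=(w_1,\dots,w_B)$.

**Lemma B.2.** *Consider a randomized algorithm that makes at most $K$ adaptive membership queries. The joint laws of its randomness, its transcript and $w$ in the two experiments are within total variation $\lambda K^2/|G|$.*

*Proof.* Fix the randomness and assume that no query is repeated. Two distinct queries $(\ell,j,\phi)$ and $(\ell,j',\phi')$ *collide* if $\phi-jw_\ell=\phi'-j'w_\ell$. Call a pair (transcript, $w$) *bad* if some query answered "yes" collides with another query.

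Take a pair that is not bad, with $k_1$ positive and $k_0$ negative answers. Given $w$, its ideal probability is $\lambda^{k_1}(1-\lambda)^{k_0}$. In the real experiment, the transcript requires $k_1$ distinct points to be present in the codebooks and at most $k_0$ other points to be absent. Its real probability is therefore at least as large. It follows that the total variation distance is at most the ideal probability of a bad pair.

In the ideal experiment, $w$ is independent of the transcript. Distinct queries with $j=j'$ never collide. If $j\ne j'$, then $(j-j')w_\ell$ is uniform because $q$ is prime, so a collision has probability $1/|G|$. The expected number of positive answers is at most $\lambda K$. A union bound completes the proof. ∎

### B.3 Proof of Theorem 4.3

*Proof.* Fix a sampler. Call an evaluation at $(t,x)$ in round $r$ *premature* if $\tau(t)>r-\frac12$. Regard the output as an extra evaluation at time $t_*$ in round $N+1$. It is premature, because $\tau(t_*)\ge T\ge N+1$. Every evaluation that is not premature has $t<\frac12$.

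**Simulation.** We run the sampler using only membership queries.

1. To produce a source sample, draw uniform points of $G$ for each block until one lies in $S_{\ell,0}$. Allow at most $M^{-3/4}|G|$ trials, and use $0$ if they all fail. With the resulting $\theta$, draw $x_0^\ell$ from the untruncated model.
2. Answer each evaluation that is not premature by rules 1 and 3 of Section B.1.
3. Answer each premature evaluation by $0$, without making any query.
4. After the output is produced, make the queries needed for the codebook tests of all premature evaluations.

By (5) and the bound on $|\mathcal H(x)|$, the number of queries is at most
$$K=2(Q+1)(B+1)M^{-3/4}|G|.$$
Let $\mathcal E$ be the event that some premature evaluation $(t,x)$ has $x\in\mathcal T_t$. This event is determined by the randomness, the transcript and $w$.

**The ideal experiment.** Source samples inspect only sets with $j=0$. An evaluation in round $r$ that is not premature inspects only sets with $j/\ell\le\tau+\frac12\le r$. Thus the points evaluated in round $r$ are functions of the randomness and of the sets with $j/\ell\le r-1$.

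Consider a premature evaluation in round $r$. If it has a codebook test, the tested set has $j/\ell\ge\tau-\frac12>r-1$. Given the randomness and the sets with $j/\ell\le r-1$, the tested set is still Bernoulli$(\lambda)$. By (5), the test passes with probability at most $\lambda M^{-2}|G|=M^{-1}$. If it has a shift test, that test passes with probability at most $M^{-2}$, since $w_1$ is independent of the run. Hence $\mathbb P_{\rm ideal}(\mathcal E)\le(Q+1)/M$.

**The real experiment.** Lemma B.2 now gives
$$\mathbb P_{\rm real}(\mathcal E)\le\frac{Q+1}M+\frac{4(Q+1)^2(B+1)^2}{\sqrt M},$$
which is negligible.

On a good instance, each search in item 1 fails with probability at most $\exp(-M^{1/4}/4)$. The truncation probability is also negligible. So the simulated source samples can be coupled to equal true samples of $\rho_0$, except with negligible probability.

If the samples agree and $\mathcal E$ does not occur, every simulated answer equals the value of $\hat m$. The actual run then coincides with the simulation, and its output lies outside $\mathcal T_{t_*}$. Therefore $\mathbb E[\mathbf 1_{\rm good}\,\hat\rho(\mathcal T_{t_*})]$ is negligible. By Lemma B.1, some good instance has $\hat\rho(\mathcal T_{t_*})\le R^{-A}/2$. For this instance, Lemma A.2 yields
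$$\mathrm{TV}(\rho(t_*),\hat\rho)\ge1-2M^{-2}-R^{-A}/2\ge1-R^{-A}.\qquad∎$$

## C Omitted Proofs in Section 5

Let $\beta=P^{-C_1}$ for a large absolute constant $C_1$, and assume $\alpha\le\beta^4$. Set $\Lambda=d+\log(1/\beta)$. We work on $[t_0,1-\delta]$ with $t_0=P^{-2}$, where $\gamma^2\ge P^{-2}$.

Define $\hat b$ from $\hat m$ by (1). Then $\|\hat b-b\|\le2P^2\|\hat m-m\|$. By Markov's inequality, the set $\mathcal B_t=\{x:\|\hat b(t,x)-b(t,x)\|>\beta\}$ has $\rho(t)$-measure at most $\beta^4$.

Call $x$ *typical* at time $t$ if $\mathbb E[e^{\|z\|^2/4}\mid x_t=x]\le e^\Lambda$. Since $\mathbb Ee^{\|z\|^2/4}=2^{d/2}$, the point $x_t$ is typical with probability at least $1-\beta$. For the same reason, $\mathbb P(\|z\|>2\sqrt\Lambda)\le\beta$.

### C.1 Bounding the Velocity in a Moving Frame

Fix $t$, write $\gamma=\gamma(t)$, and set
$$V=\frac{\kappa+\sqrt\Lambda}\gamma,\qquad r=\frac{c_0\gamma}{\sqrt\Lambda},$$
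where $c_0$ is a small absolute constant.

**Lemma C.1.** *Let $x$ be typical and let $\|b_0-b(t,x)\|\le1$. Then*
$$f(h,y)=b(t+h,\,x+hb_0+y)-b_0$$
*extends holomorphically to complex $|h|<r/V$, $\|y\|<r$. On this domain $\|f\|\le\bar V:=C_0V$, for an absolute constant $C_0\ge1$.*

*Proof.* All expectations are conditional on $x_t=x$. Put $D=x_1-x_0$, $Z=(x-x_0-tD)/\gamma$ and $\Gamma=1+\|Z\|/\sqrt\Lambda$. Typicality and Jensen's inequality give
$$\mathbb E\|Z\|\le2\sqrt\Lambda,\qquad\mathbb Ee^{\theta\Gamma^2}\le e^{10\theta}\quad\text{for }0\le\theta\le\tfrac18.\tag{6}$$

For two pairs in the support, condition (2) reads
$$\gamma^2\|Z-Z'\|^2-(1-2t)\gamma\langle Z-Z',D-D'\rangle-\tfrac12\gamma^2\|D-D'\|^2\ge-\kappa^2.$$
By Young's inequality, $\gamma\|D-D'\|\le2\kappa+3\|Z-Z'\|$. We average over the second pair and use $\|b-v\|\le2\sqrt\Lambda/\gamma$ to get
$$\|D-b_0\|\le9V\Gamma.$$

Define
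$$\zeta=\frac{y-h(D-b_0)}\gamma,\qquad\omega=\frac{\gamma^2}{\gamma^2(t+h)},\qquad\psi=\tfrac12Z\cdot Z-\tfrac\omega2(Z+\zeta)\cdot(Z+\zeta),$$
where the dot product is bilinear. For real $(h,y)$, Bayes' rule gives
$$f(h,y)=\frac{\mathbb E[\Psi e^\psi]}{\mathbb Ee^\psi},\qquad\Psi=D-b_0+\frac{(1-2t-2h)\,\omega}\gamma(Z+\zeta).$$

On the complex domain, $|h|\le c_0\gamma^2/\Lambda$. Hence $|\omega-1|\le8c_0/\Lambda$, and also $\|\zeta\|\le10c_0\Gamma/\sqrt\Lambda$. It follows that $|\psi|\le Cc_0\Gamma^2$ and $\|\Psi\|\le CV\Gamma$. For small $c_0$, (6) then gives $|\mathbb Ee^\psi-1|\le\frac12$ and $\mathbb E\|\Psi e^\psi\|\le CV$. The same domination shows that the numerator and the denominator are holomorphic. ∎

### C.2 One Step of the Sampler

Let $p$ be the least even integer with $2^{-p}\le\beta$. The Chebyshev nodes $c_k=\cos\frac{(2k-1)\pi}{2p}$, $k\le p$, satisfy $|c_k|\ge1/p$. Interpolation at these nodes has sup-norm operator norm at most $p$ on $[-1,1]$. Comparing a function with its Taylor polynomial therefore gives the following fact.

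**(I)** If a function is holomorphic and bounded by $\bar V$ on the disc of radius $4$, its interpolation error on $[-1,1]$ is at most $2\bar V\beta$.

Set
$$\sigma=\frac r{32\sqrt\Lambda},\qquad\varrho=\frac\sigma{2p},\qquad H=\min\Big\{\frac\varrho{2p\bar V},\ 1-\delta-t\Big\}.$$
A step from $(t,X)$ proceeds as follows.

1. Evaluate $b_0=\hat b(t,X)$, and set $y^{(0)}\equiv0$.
2. For $i=0,\dots,p-1$, estimate $f(h,y^{(i)}(h))$ at the $p$ Chebyshev nodes $h$ of $[0,H]$. Let $y^{(i+1)}$ be the integral from $0$ of the polynomial interpolating these estimates.
3. Return $X+Hb_0+y^{(p)}(H)+\sqrt\beta\,\gamma\xi$, where $\xi$ is a fresh standard Gaussian.

To estimate $f(h,y)$, draw a fresh $\xi\sim\mathcal N(0,I_d)$ and evaluate
$$\hat b(t+h,\ X+hb_0+y+c_k\sigma\xi)-b_0,\qquad k=1,\dots,p.$$
Interpolate these values in the variable $c_k$ and return the value at $0$. A step uses $p^3+1$ evaluations.

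**Lemma C.2.** *If $X\sim\rho(t)$, the law of the returned point is within total variation $C(p^3\beta+\sqrt{d\beta})$ of $\rho(t+H)$.*

*Proof.* Let $X_{t+h}\sim\rho(t+h)$ be the exact flow from $X$, and put $y^*(h)=X_{t+h}-X-hb_0$. Say that the step *fails* if $X$ is not typical, if a Gaussian used in item 2 has norm above $2\sqrt\Lambda$, or if an evaluation at some time $t+h$ falls in $\mathcal B_{t+h}$.

*Accuracy without failure.* Lemma C.1 applies, and $y^*$ solves $\dot y=f(h,y)$. By Cauchy's existence theorem, $y^*$ is holomorphic for $|h|\le r/(2\bar V)$, with derivative bounded by $\bar V$. This disc contains $|h-H/2|\le2H$. Also $\|y^*\|\le\varrho$ on $[0,H]$.

Suppose $\|y\|\le\varrho$. Fact (I) applies to $c\mapsto f(h,y+c\sigma\xi)$, so the estimate of $f(h,y)$ has error at most
$$2\bar V\beta+p\beta\le2p\bar V\beta\le\bar V.$$
By induction, as long as no failure has occurred, $\|y^{(i)}\|_\infty\le2Hp\bar V\le\varrho$.

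By Cauchy's estimate, $f$ is $2\bar V/r$-Lipschitz in $y$ on $\|y\|\le r/2$. Moreover $Hp\cdot2\bar V/r\le\frac12$. Applying (I) to $\dot y^*$, rescaled to $[-1,1]$, we obtain
$$\|y^{(i+1)}-y^*\|_\infty\le\tfrac12\|y^{(i)}-y^*\|_\infty+Cp\varrho\beta.$$
Since $p\varrho\le\gamma$ and $2^{-p}\le\beta$, it follows that $\|y^{(p)}-y^*\|_\infty\le C\beta\gamma$.

*Probability of failure.* Let $0\le h\le H$ and $\theta^2\le\gamma^2/(4\sqrt d)$. Data processing and the formula for the $\chi^2$ divergence between Gaussians give
$$\chi^2\big(\rho(t+h)*\mathcal N(0,\theta^2I_d)\,\big\|\,\rho(t+h)\big)\le\Big(1-\frac{\theta^4}{\gamma^4(t+h)}\Big)^{-d/2}-1\le\frac{Cd\theta^4}{\gamma^4}.\tag{7}$$

Suppose no failure has occurred before a Gaussian $\xi$ is drawn in item 2. The corresponding evaluation points are $X_{t+h}+y'+c_k\sigma\xi$. Here $y'$ is determined before $\xi$, and $\|y'\|\le2\varrho\le|c_k|\sigma$. The likelihood ratio of the Gaussian shift by $y'$ has second moment at most $e$.

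We apply Cauchy–Schwarz twice, first to this shift and then using (7). The probability that no earlier failure has occurred and this point falls in $\mathcal B_{t+h}$ is at most
$$\sqrt e\;\mathbb P(X_{t+h}+c_k\sigma\xi\in\mathcal B_{t+h})^{1/2}\le C\,\mathbb P(X_{t+h}\in\mathcal B_{t+h})^{1/4}\le C\beta.$$
Each of the other failure events has probability at most $\beta$. So the step fails with probability at most $Cp^3\beta$.

*Conclusion.* After the noise in item 3 is added, a displacement of $C\beta\gamma$ costs $C\sqrt\beta$ in total variation. By (7), this noise changes $\rho(t+H)$ by at most $C\sqrt d\,\beta$. Adding these errors to the failure probability proves the lemma. ∎

### C.3 Proofs of Proposition 5.1 and Corollary 5.2

*Proof of Proposition 5.1.* Start from $x_0+\gamma(t_0)z$ with $x_0\sim\rho_0$. Comparing Gaussians conditionally on $(x_0,x_1)$ shows that its law is within $t_0R/(2\gamma(t_0))\le\varepsilon/4$ of $\rho(t_0)$.

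Repeat the step of Section C.2 until time $1-\delta$. The time grid is deterministic, and every step except the last has length
$$H=\Theta\Big(\frac{\gamma^2(t)}{p^2\Lambda(\kappa+\sqrt\Lambda)}\Big).$$
The number of steps is therefore $O(p^2\Lambda(\kappa+\sqrt\Lambda)\log P)$.

Markov kernels contract total variation, so the errors of Lemma C.2 add. Their sum is at most $P^Cp^C\sqrt\beta$, with $C$ independent of $C_1$. This is below $\varepsilon/2$ once $C_1$ is large. Finally, each step uses $p^3+1$ evaluations, with $p=O(\log P)$ and $\Lambda=O(d\log P)$. This gives the stated count. ∎

*Proof of Corollary 5.2.* Here $P\le R^4$ for large $R$, so Proposition 5.1 applies when $A$ is large. Taking $\kappa=R$ gives $\tilde O(R)$ evaluations for the independent coupling. Taking $\kappa=0$ gives $O(\log^{10}R)$ evaluations for an optimal coupling. The lower bound is Theorem 4.3 with $t_*=1-\delta$. ∎
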